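Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# ON THE NUMBER OF NORM EVALUATIONS NEEDED TO SOLVE AN ILL-CONDITIONED LINEAR PROBLEM

Let $y\ne0$ and $y_1,\dots,y_n$, $n\ge2$, be elements of a real normed space. (For a linear equation $Ax=y$, the $y_j$ are the images of the coordinate elements.) We wish to minimize

$$\Delta(P)=\Big\|y-\sum_1^n\alpha_jy_j\Big\|,\qquad P=(\alpha_1,\dots,\alpha_n),\qquad \Delta^*=\min_P\Delta(P).\tag{1}$$

The norm is arbitrary and unknown. An *evaluation* returns the exact norm of a chosen linear combination of $y,y_1,\dots,y_n$. Only evaluations are counted; all other computations with real numbers are exact and free. Given $0<\varepsilon\le\frac12$ and $0\le\tau<1$, with $\tau>0$ if $\Delta^*=0$, the task is to find $P$ such that

$$\Delta(P)\le\max\{(1+\varepsilon)\Delta^*,\ \tau\|y\|\}.\tag{2}$$

Except in Remark 2, the $y_j$ are linearly independent. Let $d_j$ be the distance from $y_j$ to the span of $y_1,\dots,y_{j-1}$. We measure the conditioning of the problem by its orthogonality defect

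$$D=\frac{\|y\|}{\max\{\Delta^*,\tau\|y\|\}}\ \prod_1^n\frac{\|y_j\|}{d_j}\ \ge1.\tag{3}$$

Ivanov ((¹), Theorem 1) proved that his method X minimizes (1) to any prescribed accuracy, but gave no estimate of the work. The best deterministic estimate known to me is Protasov's (²), which we shall use: *for a continuous convex function on a given convex body in $\mathbb R^n$ and $0<\zeta<\frac12$, one can find from $O(n^2\log n\,\log(1/\zeta))$ values a point at which the function exceeds its minimum by at most $\zeta$ times its oscillation.* Lee, Sidford and Vempala (³) gave a randomized method with a similar bound. Kerger (⁴) showed that, for deterministic minimization of general convex functions, $n^2$ is the right order up to logarithms.

Applied to (1), these upper bounds grow at least linearly in the logarithm of the condition number and, when $\Delta^*=0$, in $\log(1/\tau)$. The conditioning can be removed by the construction of Awerbuch and Kleinberg (⁵), but this needs exact norming functionals, which evaluations do not supply. The related problem of minimax search for a zero of a convex function of one variable was studied in (⁶).

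We show that conditioning adds only $O(n^{3/2}\sqrt{\log D})$ evaluations to a term independent of $D$. For deterministic methods this is optimal up to a factor $\log n$, provided $n\ge17$ and $\log D\ge Cn^3\log^2n$. For randomized methods the additional term disappears if any upper bound for $D$ is known. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

We describe a method Y built from three algorithms. They depend on an integer $k$, and we put

$$a=8n^2,\qquad R=a^2,\qquad \delta=4^{-k},\qquad\text{where } 2^k\ge16R^2 .$$

Balls and functionals are taken in the span of $y,y_1,\dots,y_n$. For a closed ball $B$, let $G(B)$ be the set of all subgradients of the norm at points of $B$. These functionals have norm at most 1, and $G(B')\subset G(B)$ if $B'\subset B$.

**1. Determination of a ball on which the norm is almost linear in a given direction.** The idea of seeking such a ball is used in (³, ⁷). Given a ball $B=B(p,\rho)$ and a unit vector $s$, put $M=8/\delta$, $h=\rho/(M+1)$ and

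$$\sigma_j=\frac{\|p+(j+1)hs\|-\|p+jhs\|}{h},\qquad j=0,\dots,M.$$

These numbers are nondecreasing and lie in $[-1,1]$. Bisect the range of indices repeatedly, keeping the half on which $\sigma_j$ increases less. After $O(k)$ evaluations we have an index $j\ge1$ with $\sigma_j-\sigma_{j-1}\le2/M$. We shall use only

$$\sigma_j-\sigma_{j-1}\le4/M=\delta/2.\tag{4}$$

Let $B'=B(p+jhs,\,h\delta/8)\subset B$. If $g$ is a subgradient at $q\in B'$, then

$$hg(s)\le\|q+hs\|-\|q\|\le h\sigma_j+h\delta/4,$$

and likewise $g(s)\ge\sigma_{j-1}-\delta/4$. Thus all the values $g(s)$, $g\in G(B')$, lie in a known interval of length at most $\delta$.

**2. Determination of a norming system of balls.** A *table* consists of unit vectors $s_1,\dots,s_N$, balls $B_i\subset B(s_i,\frac14)$, and intervals $I_{ij}$ of length at most $\delta$ such that $g(s_j)\in I_{ij}$ for all $g\in G(B_i)$. If $g$ is a subgradient at $q\in B_i$, then

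$$g(s_i)\ge\|q\|-\|s_i-q\|\ge\tfrac12.\tag{5}$$

To *enter* a unit vector $s_{N+1}$, we start from $B_{N+1}=B(s_{N+1},\frac14)$ and apply algorithm 1 to the $2N+1$ new pairs $(B_i,s_j)$ in turn. The balls only shrink, so the earlier intervals remain valid.

On the span $V$ of the $s_j$ define the known norm

$$|v|_S=\min\Big\{\sum|c_j|:\ v=\sum c_js_j\Big\}\ \ge\|v\|.$$

After each entry, choose linear forms $\ell_i$ on $V$ with $\ell_i(s_j)\in I_{ij}$ for all $j$. They exist because any element of $G(B_i)$ qualifies. Then

$$|g(v)-\ell_i(v)|\le\delta|v|_S,\qquad g\in G(B_i),\ v\in V.\tag{6}$$

Call the table *norming* if $|v|_S\le R\max_i|\ell_i(v)|$ on $V$. By (6), a norming table satisfies $|v|_S\le2R\|v\|$.

Starting from the empty table, we make entries of two kinds. An *extension* enters a unit vector whose distance from $V$ is at least $1/(6R)$. A *correction* is made when the table is not norming: it enters $v/\|v\|$ for some $v\in V$ that violates the defining inequality.

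**Lemma 1.** *If at most $n$ extensions are made, then $N\le20n$. In particular, the corrections following an extension end with a norming table.*

**Proof.** We use a determinant exchange argument, as in (⁵). Let $z_1,\dots,z_p\in[-1,1]^r$, $r\le n$, and $|\det(z_1,\dots,z_r)|\ge\beta^n$. Suppose that no $z_j$ with $j>r$ equals $\sum_{i<j}c_iz_i$ with $\sum|c_i|\le n^2$. Expand such a $z_j$ in a basis of largest absolute determinant among its predecessors. Some coefficient exceeds $n$ in absolute value, so adding $z_j$ multiplies the largest determinant by more than $n$. Hadamard's inequality now gives

$$p-r\le n\big(\tfrac12+\log_n(1/\beta)\big).\tag{7}$$

Consider the table at any moment, and let $x_1,\dots,x_r$ be its extension vectors. By the Hahn–Banach theorem there are functionals $\lambda_j$ of norm 1 that vanish on $x_1,\dots,x_{j-1}$, with $\lambda_j(x_j)$ equal to the distance from $x_j$ to their span. Let $\bar x_j$ be the normalized residual of a best approximation to $x_j$ from that span. The matrices $(\lambda_i(x_j))$ and $(\lambda_i(\bar x_j))$ are triangular. Their diagonal entries are at least $1/(6R)$ and equal to 1, respectively.

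First take the corrections $s$ for which $|s|_S>a$ just before entry. List $x_1,\dots,x_r$ and then these vectors in order, using the coordinates $\lambda_1,\dots,\lambda_r$. Extension vectors entered after $s$ are linearly independent modulo the span of the earlier entries, so they cannot occur in a representation of $s$ by its predecessors in the list. Thus (7) applies with $1/\beta=6R\le n^{13}$, and there are at most $13.5n$ such corrections.

For any other correction $s_j$, the violated inequality and (6) give

$$|g(s_j)|\le(1/R+\delta)a\le2/a,\qquad g\in G(B_i),\ i<j.$$

Choose $g_j\in G(B_j)$ for each of these indices. List $\lambda_1/a,\dots,\lambda_r/a$ and then the $g_j$, using their values at $\bar x_1,\dots,\bar x_r$ as coordinates. Evaluating at $s_j$ and using (5), we see that a representation of $g_j$ by its predecessors has $\sum|c_i|\ge a/4>n^2$. Thus (7) applies with $1/\beta=a\le n^5$, and there are at most $5.5n$ such corrections. Adding the extensions proves the lemma.

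**3. Determination of an almost best approximation.** Let a norming table on $V$ and a vector $x\ne0$ be given. For each ball $B_i=B(p_i,\rho_i)$ compute

$$\mu_i=\frac{\|p_i+t_ix\|-\|p_i\|}{t_i},\qquad t_i=\rho_i/\|x\|.$$

Choose $v\in V$ minimizing $\max_i|\mu_i-\ell_i(v)|$, put $x'=x-v$, and evaluate $\|x'\|$. This *step* costs $O(n)$ evaluations, whatever the value of $k$.

Let $v^*\in V$ be a best approximation to $x$, and let $d=\|x-v^*\|$. Then $\|v^*\|\le2\|x\|$, so $|v^*|_S\le4R\|x\|$. By the mean value theorem for convex functions, $\mu_i=g_i(x)$ for some $g_i\in G(B_i)$. Hence (6) gives

$$|\mu_i-\ell_i(v^*)|\le d+4R\delta\|x\|.$$

The same bound holds for $v$, by its choice. Since the table is norming, $\|v-v^*\|\le2Rd+8R^2\delta\|x\|$, and so $\|x'\|\le3Rd+2^{-k-1}\|x\|$. Therefore

$$\|x'\|>2^{-k}\|x\|\quad\Longrightarrow\quad\|x'\|\le6Rd.\tag{8}$$

If the inequality on the left holds, we *accept* $x'$. Otherwise we repeat the step with $x'$ in place of $x$, which does not change $d$.

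A *round* of method Y proceeds as follows. Enter $y_1/\|y_1\|$ and correct the table until it is norming. For $j=2,\dots,n$, apply algorithm 3 to $y_j$, enter the normalized accepted vector, and correct the table again. By (8), these entries are extensions. Finally apply algorithm 3 to $y$, stopping at once if the residual has norm at most $\tau\|y\|$.

If instead a residual $x$ of $y$ is accepted, minimize $\|x-v\|$ by Protasov's method on the known polytope

$$Q=\{v\in V:\ |v|_S\le4R\|x\|\},\qquad\text{with }\zeta=\varepsilon/(30R^2).$$

We begin with the least admissible $k$. A round that needs more than $nk$ steps of algorithm 3 is abandoned, and a new one is begun with $k$ doubled.

**Theorem 1.** *For every norm and every linearly independent system $y_1,\dots,y_n$, the deterministic method Y, which is given only $n,\varepsilon,\tau$, stops at a point satisfying (2) after*

$$O\Big(n^2\log n\,\log\frac n\varepsilon+n^{3/2}\sqrt{\log D}\Big)\tag{9}$$

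*exact evaluations.*

**Proof.** If the residual of $y$ falls to $\tau\|y\|$, then (2) holds. If a residual $x$ is accepted, then $\|x\|\le6R\Delta^*$. The polytope $Q$ contains a best approximation to $x$, and on $Q$ we have $0\le\|x-v\|\le5R\|x\|\le30R^2\Delta^*$. Protasov's method therefore attains $(1+\varepsilon)\Delta^*$ in $O(n^2\log n\log(n/\varepsilon))$ evaluations.

Apart from this final minimization, a round uses algorithm 1 at most $(20n)^2$ times and makes at most $nk$ steps. It thus costs $O(n^2k)$ evaluations.

Every step without acceptance divides the norm by at least $2^k$. Before each step, the residual of $y_j$ has norm at least $d_j$, and that of $y$ has norm at least $\max\{\Delta^*,\tau\|y\|\}$. The number of steps needed in a round is therefore at most

$$n+1+k^{-1}\log_2D.\tag{10}$$

This does not exceed $nk$ once $nk^2\ge2\log_2D$. So the last round has $k=O(\log n+\sqrt{(\log D)/n})$. Summing the costs of the rounds gives (9).

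**Remark 1.** If $\Delta^*=0$, then by (8) no residual of $y$ is accepted, and Protasov's method is never called. Put $D_1=\prod\|y_j\|/d_j$. For $T\ge C(n^2\log n+n^{3/2}\sqrt{\log D_1})$, it follows that $T$ evaluations suffice to obtain

$$\Delta(P)\le\exp(-cT^2/n^3)\,\|y\|.\tag{11}$$

Thus consistent problems are solved at a superlinear rate in every norm, without any smoothness.

**Remark 2.** In (¹) the nonzero elements $y_j$ may be linearly dependent. In that case let $\kappa$ be the largest of the finite factors in (3). Begin with an admissible $k$ of order $\log n\log(n/\varepsilon)$, and allow each vector $k$ steps. Discard any $y_j$ that is reduced to zero or is not accepted in that time. If $y$ is not accepted, record its last residual. Double $k$ after every round.

A round now costs $O(n^2k)$, including the final minimization. By (8), a vector lying in $V$ is never accepted. Once $k^2>\log_2\kappa$, every $y_j$ with $d_j>0$ is accepted, and $y$ is either accepted or reduced to $\tau\|y\|$. Hence the best point found satisfies (2) after

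$$O\big(n^2\log n\log(n/\varepsilon)+n^2\sqrt{\log\kappa}\big)$$

evaluations, although there is now no stopping rule. This gives a rate in the full generality of Theorem 1 of (¹).

Only algorithm 1 becomes more expensive as $k$ grows, and a random choice removes that expense.

**Theorem 2.** *Let $\omega:[1,\infty)\to[1,\infty)$ be any nondecreasing unbounded function. Under the assumptions of Theorem 1, a randomized version of method Y stops with probability 1 at a point satisfying (2), after an expected number*

$$O\big(n^2\log n\log(n/\varepsilon)+n^2\omega(D)\big)$$

*of evaluations. If an upper bound for $D$ is known, however large, the second term may be omitted.*

**Proof.** In algorithm 1, draw $j$ uniformly from $1,\dots,M$ until (4) holds. The mean of $\sigma_j-\sigma_{j-1}$ is at most $2/M$, so each trial succeeds with probability at least $\frac12$. Abandon a round if it needs more than $n+2$ steps. Apart from the final minimization, a round then has expected cost $O(n^2)$ for every $k$. By (10), it succeeds if $2^k\ge D$.

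If a bound for $D$ is known, one round suffices. Otherwise use in the $i$-th round an admissible $k_i$ with $\omega(2^{k_i})\ge i$. That round succeeds if $i>\omega(D)$, and the theorem follows.

For deterministic methods, the second term of (9) and the rate (11) cannot be essentially improved.

**Theorem 3.** *Let $n\ge17$.*

*(a) Let $T\ge n^3$. For every deterministic method making at most $T$ evaluations there is a problem with $\Delta^*=0$ and all $d_j\ge\frac12\|y_j\|$ on which its output satisfies*

$$\Delta(P)\ge\exp(-CT^2\ln^2n/n^3)\,\|y\|.$$

*(b) Let $\ln D_0\ge Cn^3\ln^2n$. A deterministic method that attains (2) with $\varepsilon=\tau=\frac14$ on all problems with $D\le D_0$ makes at least $c\,n^{3/2}\sqrt{\ln D_0}/\ln n$ evaluations on one of them.*

We deduce this from the following lemma. Here $|\cdot|$ is the Euclidean norm, and $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$.

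**Lemma 2.** *Let $m\ge16$, $T\ge m^3$ and $\lambda=\exp(-C_1T^2\ln^2m/m^3)$, where $C_1$ is a sufficiently large absolute constant. Suppose a deterministic procedure asks for at most $T$ values $\nu(x+tw)$, with $x\in\mathbb R^m$ and $t\in\mathbb R$ of its choice, and then outputs a vector $\hat w$. Then there are a norm $\nu$ and a vector $w$ such that*

$$\tfrac12|u|_\infty\le\nu(u)\le|u|_1,\qquad 0<|w|\le1,\qquad \nu(w-\hat w)\ge\lambda.$$

**Proof.** We answer the questions first and choose $\nu$ and $w$ afterwards. As in Kerger's argument (⁴), each linear piece of the function ranges over a set of its own, and the answers are governed by the largest of the upper quantiles over these sets. Here, in addition, each question creates a new piece, and all pieces share the unknown $w$.

We use two known results.

* John's theorem (⁸): a convex body in $\mathbb R^m$ contains an ellipsoid with at least $m^{-m}$ of its volume.
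* The Brudnyi–Ganzburg inequality (⁹): if $K$ is a convex body of dimension at most $m$, $K'\subset K$ has relative volume $v>0$, and $p$ is a polynomial of degree at most 4, then $\sup_K|p|\le(4m/v)^4\sup_{K'}|p|$.

The notation of this proof is independent of that of method Y. Put

$$\gamma=\frac1{8m},\qquad L=\Big\lceil\frac{8T}m\Big\rceil,\qquad\Lambda=L\ln(32m)+\frac Tm+m\ln m,$$

$$J=\frac{4\Lambda(1+\ln m)}m,\qquad\rho_b=\frac{e^{-bJ}}{4\sqrt m},\qquad\delta=\frac{e^{-2J}}4,$$

and define $\theta$ by $30m\theta^{1/4}(2T)^2=\gamma^2/16$. Then $J=O(T\ln^2m/m^2)$, $\ln(1/\theta)=O(\ln T)$ and $e^J\rho_0\ge2$.

Write $K_H$ for the Euclidean unit ball of a subspace $H$, and $\pi_H$ for the orthogonal projection onto $H$. We maintain affine maps $u_k(w)=x_k+t_kw$, Borel sets $\Gamma_k\subset\mathbb R^m$ of positive volume, called *cells*, subspaces $Z$ and $H\subset Z^\perp$, and a set

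$$W=w_0+U,\qquad U=\eta\,(K_H+\delta K_{Z^\perp}).$$

They will always satisfy

$$g\cdot u_k(w)\ge|g\cdot u_l(w)|\qquad\text{for all }k,l,\quad g\in\Gamma_k,\quad w\in W.\tag{12}$$

Initially $u_k=e_k$ and $\Gamma_k$ is the ball of radius $\rho_0$ about $e_k$, for $k\le m$. Also $Z=0$, $H=\mathbb R^m$, $w_0=0$ and $\eta=\frac12$. The set $W$ will only shrink, and all later cells will lie in the initial balls. In particular, (12) implies $g\cdot u_k(w)\ge|g|_\infty>0$.

*a) The shape of the cells.* Each answer will remove at most a fraction $4\gamma$ of every cell. It will also create at most one new cell, which is a subset of one previous cell, its *parent*, with at least a fraction $\gamma/4$ of its volume.

Every cell has an *age* and a *frame*, which is an ellipsoid containing it. Every frame has a *level*. The initial cells have age 0 and are their own frames, of level 0. A new cell inherits its parent's frame, and its age is the parent's age plus one. Existing cells keep their ages.

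When a new cell has age $L$ and its frame has level $b$, we modify it at once. Take the ellipsoid given by John's theorem in the closed convex hull of the cell, and shorten to $\rho_{b+1}$ all its semiaxes that are longer. This ellipsoid replaces the cell. It has age 0 and is its own frame, of level $b+1$. We also add the center of the old frame to $Z$, and replace $H$ by $H\cap Z^\perp$. Condition (12) is preserved, since it is closed and convex in $g$.

A frame whose center is added to $Z$ has supplied the parent for at least $L$ questions. Hence $\dim Z\le T/L\le m/8$, and all levels are at most $m/8$. Every cell occupies at least a fraction

$$(\gamma/4)^L(1-4\gamma)^T\ge m^me^{-\Lambda}$$

of its frame. Each ellipsoid taken from John's theorem therefore occupies at least a fraction $e^{-\Lambda}$ of the old frame.

We claim that a frame of level $b$ has at least $3m/4$ semiaxes equal to $\rho_b$. Consider the chain of frames of levels $0,\dots,b$ leading to it, with semiaxes in decreasing order. Let $\xi_{ji}$ be the decrease of the logarithm of the $j$-th semiaxis in passing from the frame of level $i-1$ to the ellipsoid from which the frame of level $i$ is made. Ordered semiaxes are monotone under inclusion of ellipsoids. Thus $\xi_{ji}\ge0$ and $\sum_j\xi_{ji}\le\Lambda$.

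Suppose the $j$-th semiaxis at level $b$ is less than $\rho_b$. Let $b-p$ be the last level at which it equalled $\rho_{b-p}$. The shortening has not affected it since then, so $\sum_{i=b-p+1}^b\xi_{ji}>pJ$. Consequently

$$\sum_{i=1}^b\frac{\xi_{ji}}{b-i+1}>J.$$

Summing over $j$ shows that there are at most $\Lambda(1+\ln m)/J=m/4$ such indices, as claimed. (A harmonic sum plays a similar role in (¹⁰).)

It follows that, for any subspace $H''$ of codimension at most $m/4$, all but a fraction $\gamma/4$ of the points $g$ of any cell satisfy

$$|\pi_{H''}g|>2\delta\operatorname{dist}(g,Z).\tag{13}$$

To see this, let the frame of the cell have level $b$. Then $\operatorname{dist}(g,Z)\le e^J\rho_b$: for $b=0$ because $|g|\le2$, and for $b\ge1$ because $g$ lies in a frame of level $b-1$ centered in $Z$. Let $F$ be the intersection of $H''$ with the span of the axes of semilength $\rho_b$, so that $\dim F\ge m/2$. A point violating (13) has $|\pi_Fg|\le e^{-J}\rho_b/2$. Map the frame onto the unit ball by scaling its axes, and note that $K_F+K_{F^\perp}\subset\sqrt2K_{\mathbb R^m}$. The violating points then occupy at most a fraction

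$$2^{m/2}(e^{-J}/2)^{\dim F}\le e^{-Jm/2}\le e^{-2\Lambda}$$

of the frame. This is at most a fraction $e^{-\Lambda}\le\gamma/4$ of the cell.

*b) The new center of $W$.* Let $u(w)=x+tw$ be the next question. If $(x,t)=s(x_k,t_k)$ for some $k$ and some real $s$, we answer $|s|$ and change nothing. Otherwise put

$$r(g,w)=\frac{|g\cdot u(w)|}{g\cdot u_k(w)},\qquad g\in\Gamma_k,$$

where a point $g$ is always taken together with the index of its cell. The affine function

$$u(w)\wedge u_k(w)=x\wedge x_k+w\wedge(tx_k-t_kx)$$

does not vanish identically on $W$, since $\dim W\ge2$ and $(x,t)$ is not a multiple of $(x_k,t_k)$. Hence, for almost every $w\in W$, all level sets of $r(\cdot,w)$ in all cells have volume zero.

Draw $w_1$ uniformly from $w_0+U/2$. Call a pair $g,g'$ *stable* if $r(g,w)\ne r(g',w)$ throughout $w_1+\theta U$. The order of the two values is then constant on that set.

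The equality $r(g,w)=r(g',w)$ is equivalent to the vanishing of a polynomial $p(w)$ of degree at most 4. For almost every pair, $M=\max_W|p|>0$. Chebyshev's inequality for polynomials, applied on lines through $w_0$, gives $\max_{w_0+U/2}|p|\ge M/97$. Markov's inequality for polynomials, applied on the segments $w_1+sz$ with $|s|\le\frac12$ and $z\in U$, shows that instability implies $|p(w_1)|\le32\theta M$. By the Brudnyi–Ganzburg inequality, the pair is unstable with probability at most

$$4m(97\cdot32\,\theta)^{1/4}\le30m\theta^{1/4}.$$

There are at most $2T$ cells. We can therefore fix $w_1$ so that the level sets of $r(\cdot,w_1)$ are null, and the fractions of unstable pairs in all the products $\Gamma_k\times\Gamma_l$ sum to at most $\gamma^2/16$. Call $g$ *good* if it forms unstable pairs with at most a fraction $\gamma/4$ of each cell. In every cell, all but a fraction $\gamma/4$ of the points are good.

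*c) The answer.* Choose $q_k$ so that $r(\cdot,w_1)\ge q_k$ on exactly a fraction $3\gamma$ of $\Gamma_k$. Let $q_i$ be the largest of these numbers. Divide this upper part of $\Gamma_i$ into three layers, in increasing order of $r(\cdot,w_1)$, each forming a fraction $\gamma$ of $\Gamma_i$.

Take a good point $g_-$ in the lowest layer, and put $H''=H\cap g_-^\perp$. Part d) will ensure that $\operatorname{codim}H''\le m/4$. In the middle layer take a point $g_+$ that is good, is stable with $g_-$, and satisfies (13). Each of these conditions excludes at most a fraction $\gamma/4$ of the cell, so such a point exists. Put

$$H'=H''\cap g_+^\perp,\qquad W'=w_1+\theta\eta\,(K_{H'}+\delta K_{Z^\perp})\subset w_1+\theta U.$$

We show that

$$r(g_-,w')<r(g_+,w'')\qquad\text{for all }w',w''\in W'.\tag{14}$$

Modulo $H'$, write $w'=w_1+z'$ and $w''=w_1+z''$ with $z',z''\in\theta\eta\delta K_{Z^\perp}$. Let $h$ be the unit vector in the direction of $\pi_{H''}g_+$, and put

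$$\beta=\frac{g_+\cdot(z''-z')}{g_+\cdot h},\qquad w=w_1+z'+\beta h.$$

By (13), $|\beta|\le\theta\eta$, so $w\in w_1+\theta U$. Moreover $g_-\cdot w=g_-\cdot w'$ and $g_+\cdot w=g_+\cdot w''$. Since $r(g,w)$ depends on $w$ only through $g\cdot w$, inequality (14) follows from the stability of the pair $g_-,g_+$.

We answer $f=\min_{w\in W'}r(g_+,w)$, which is positive by (14). We replace $w_0,H,\eta$ by $w_1,H',\theta\eta$, so that $W$ becomes $W'$.

In each old cell we keep the points $g$ that are stable with $g_-$ and have $r(g,w_1)<r(g_-,w_1)$. Since $r(g_-,w_1)\ge q_i\ge q_k$, this removes at most a fraction $3\gamma+\gamma/4$ of $\Gamma_k$. The points kept satisfy $r(g,w)<f$ on $W'$.

The points of the highest layer that are stable with $g_+$ form at least a fraction $3\gamma/4$ of the former cell $\Gamma_i$. They satisfy $r(g,w)>f$ on $W'$, so for each of them $g\cdot u(w)$ has constant sign on $W'$. Those with the more frequent sign form the new cell, whose parent is $\Gamma_i$. Its affine map is $u_{\rm new}=\pm u/f$, with that sign.

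For $w\in W'$, the points kept in $\Gamma_k$ satisfy $g\cdot u_k\ge|g\cdot u_{\rm new}|$. The points of the new cell satisfy $g\cdot u_{\rm new}\ge g\cdot u_i\ge|g\cdot u_l|$ for every old index $l$. Thus (12) and the volume conditions of part a) hold.

*d) The size of $W$.* After every $\lfloor m/16\rfloor$ questions we replace $H$ by $Z^\perp$ and $\eta$ by $\eta\delta/2$. This only shrinks $W$. Between these replacements, $H$ is the intersection of $Z^\perp$ with at most two hyperplanes per question. So $\operatorname{codim}H\le m/4-2$ whenever a question is asked, as part c) requires.

At the end, $\eta\ge\frac12\theta^T(\delta/2)^{32T/m}$. Since $T\ge m^3$, this gives

$$\ln(1/\eta)=O(T\ln T+TJ/m)=O(T^2\ln^2m/m^3).$$

The set $W$ lies in the unit ball and contains a segment of length $2\eta$. Choose $w\in W$ with $w\ne0$ and $|w-\hat w|\ge\eta/2$. Take any points $g_k\in\Gamma_k$, and define

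$$\nu(u)=\max_k\frac{|g_k\cdot u|}{g_k\cdot u_k(w)}.$$

By (12), $\nu(u_l(w))=1$ for every $l$, so all our answers are true values of $\nu$. In particular $\nu(e_l)=1$, whence $\nu(u)\le|u|_1$. For $k\le m$ we have $|g_k-e_k|_1\le\frac14$, whence $\nu(u)\ge\frac35|u|_\infty$. Thus $\nu$ is a norm, and $\nu(w-\hat w)\ge\eta/(4\sqrt m)\ge\lambda$. The lemma is proved.

**Proof of Theorem 3.** For (a), apply Lemma 2 with $m=n$ to the space $(\mathbb R^n,\nu)$, with $y_j=e_j$ and $y=w$. Then $\|y_j\|\le1$, $d_j\ge\frac12$, $\|y\|\le\sqrt n$ and $\Delta(P)\ge\lambda$.

For (b), let $m=n-1$ and $T=\lceil c\,n^{3/2}\sqrt{\ln D_0}/\ln n\rceil$, and let $\lambda$ be as in Lemma 2. For $\nu$ and $w$ satisfying the first two conditions of that lemma, give $\mathbb R^m\times\mathbb R$ the norm $\max\{\nu(u),|s|\}$, and put

$$y_j=(e_j,0)\quad(j\le m),\qquad y_n=(w,\lambda),\qquad y=(0,1).$$

Then $\Delta^*=0$, $\|y\|=1$ and $D\le4\sqrt m\,2^m/\lambda$. Taking first $c$ small and then $C$ large, we have $D\le D_0$ and $T\ge m^3$.

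Since $\lambda$ is known, each evaluation can be obtained from one value $\nu(x+tw)$. A point $P=(x,t)$ satisfying (2) has $\nu(x+tw)\le\frac14$ and $|1-t\lambda|\le\frac14$. Hence $\hat w=-x/t$ satisfies $\nu(w-\hat w)\le\lambda/3$. By Lemma 2, this cannot be achieved on all these problems within $T$ evaluations. The theorem is proved.

A factor $\log n$ remains between the second term of (9) and the bound of Theorem 3(b). That bound does not cover $\log D<Cn^3\log^2n$, and the first term of (9) is not claimed to be optimal.
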